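\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\bk}{\mathbf k}
\newcommand{\by}{\mathbf y}
\newcommand{\bh}{\mathbf h}
\newcommand{\bR}{\mathbf R}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the exact exponential rate of the number of evaluations for sparse polynomial chaos approximation in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many point evaluations of a square integrable function of $d$ independent, identically distributed parameters are needed to match, up to a constant factor, its best $s$-term polynomial chaos error in $L^2$. The parameters may be Gaussian, Gamma or Beta variables. The terms are taken from a tensor product space of fixed degree, or from a total degree space whose degree is proportional to $d$. For $s=e^{(\sigma+o(1))d}$ we prove that the least number of evaluations, over all randomized non-adaptive designs and all reconstructions, is $e^{(F(\sigma)+o(1))d}$. Here $F$ is given by an entropy maximization problem for the univariate basis. The formula covers every sparsity, from one term to the whole space. The value $F(0)$ is the Shannon capacity of the channel that sends a degree $k$ to a point drawn from the squared $k$th basis function, and at $\sigma=0$ adaptive sampling cannot lower it. For tensor product spaces the formula identifies a unique optimal distribution for coordinatewise mapped points. For tensor product Hermite expansions of degree $q$ and $s=e^{o(d)}$, the optimal number of points per dimension has order $\log q$, whereas coherence-optimal sampling needs at least order $q^{1/3}$ with any reconstruction.
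\end{abstract}

\section{Introduction}

A basic task in uncertainty quantification (UQ) is to approximate a function $f(\by)$ of $d$ random parameters from its values at finitely many points. Each value may require the solution of a differential equation, so the main cost is the number $m$ of evaluations. Polynomial chaos methods seek the approximation in the span of $N$ tensorized orthonormal polynomials.

For Gaussian and Gamma parameters, Tang and Zhou \cite{TZ} observed that least squares with points drawn from the input distribution is unstable. They restored stability by using Hermite (Laguerre) functions together with uniform points mapped to the unbounded domain. Two of their closing questions motivate this paper. Which mapping is optimal? And in high dimensions, how should the points be transformed when $f$ is close to an expansion with only $s\ll N$ terms?

For a known approximation space the sampling problem is now well understood. Weighted least squares matches the best $L^2$ error up to a constant with $O(N\log N)$ points \cite{CM}, and $O(N)$ points suffice \cite{CD}; see also the survey \cite{KU}. For an unknown set of $s$ terms, the standard results are sufficient conditions in which $m$ is, up to logarithms, $s$ times the coherence of the preconditioned basis \cite{CP,RW}. Hampton and Doostan \cite{HD} found the sampling density of least coherence. Jakeman, Narayan and Zhou \cite{JNZ} analyzed equilibrium sampling in one variable. Adcock, Boyer and Brugiapaglia \cite{ABB} used local coherences to approach the sample size of least squares on a known support, for coefficients with random signs. For tensorized bases the coherence grows exponentially with $d$. These results do not say how much of that growth is necessary.

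We determine the exact rate of growth. The main features of the result are as follows.
\begin{itemize}
\item Consider tensor product spaces of fixed degree, or total degree spaces of degree proportional to $d$. If $d^{-1}\log s\to\sigma$, then near-best $s$-term approximation in $L^2$ by non-adaptive methods takes $e^{(F(\sigma)+o(1))d}$ evaluations (Theorem \ref{main}). The formula for $F$ involves only the univariate basis. Nothing is assumed about the positions or the signs of the coefficients.
\item Unless $s=Ne^{-o(d)}$, the ratio $m/s$ must grow exponentially in $d$. So no mapping gives a linear rule for this problem.
\item For tensor product spaces the optimal mapping is read off from a maximizer of the formula (Theorem \ref{mapping}). For Hermite expansions of large degree and $\sigma=0$, it is exponentially better than both the mapping of \cite{TZ} and coherence-optimal sampling (Proposition \ref{hermite}).
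\end{itemize}

The main difficulty is the upper bound. There can be doubly exponentially many supports, so a union bound over them is too expensive. We cut the coordinates at random into a bounded number of blocks. With high probability, a given support is then covered by polynomially many sets in which the possible indices of each block, given the earlier ones, come from a small family. On each member of this family we replace the basis by a nearby one whose sum of squares has the optimal size.

Several ideas are borrowed. The random cutting is the pinning, or correlation rounding, argument of \cite{Mo,RT}; see also \cite{AGR}. Processing one group of variables at a time is familiar from sparse transforms \cite{KM,PV,CIK}. The modified bases come from an analytic family of operators in the spirit of Stein \cite{St}. The expression maximized in $F$ appears in Shor's capacity formula for a quantum channel with limited entanglement \cite{Sh}, under a different constraint.

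In Section 2 we formulate the problem and state the main theorem. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 treats the optimal mapping and the Hermite (Laguerre) case, and Section 6 lists what remains open.

\section{The sparse approximation problem}

Let $\rho$ be a probability density on $\R$, and write $d\mu=\rho\,dy$. Throughout the paper we assume that $\rho$ is bounded below by a positive constant on some interval and that $\int e^{a|y|}d\mu<\infty$ for some $a>0$. Gaussian, Gamma and Beta densities qualify. Let $\phi_0=1,\phi_1,\dots$ be the orthonormal polynomials of $\mu$, and put
\[
\Phi_\bk(\by)=\prod_{j=1}^d\phi_{k_j}(y_j),\qquad \hat f_\bk=\int f\Phi_\bk\,d\mu^{\otimes d}.
\]
Expanding $f$ in these polynomials is the same as expanding $f\sqrt{\rho^{\otimes d}}$ in the corresponding Hermite (Laguerre) functions.

We write $\|\cdot\|$ for $L^2$ norms and operator norms, $|a|$ for the Euclidean norm of a coefficient vector, and $a_S$ for its restriction to $S$. For multi-indices, $|\bk|=\sum_jk_j$. Densities are taken with respect to $\mu$ unless stated otherwise, and $D(p\|p')=\int p\log(p/p')\,d\mu$.

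\subsection{Multivariate approximation spaces}

We consider the index sets
\[
\Lambda=\Lambda_d=\{\bk\in\K^d:\ |\bk|\le\beta d\},\qquad N=\#\Lambda,
\]
in two cases.
\begin{itemize}
\item Tensor product (TP): $\K=\{0,\dots,q\}$ and $\beta=q$, with $q\ge1$ fixed.
\item Total degree (TD): $\K=\N_0$, with $\beta>0$ fixed.
\end{itemize}
Let $\sigma_{\max}$ be the largest entropy of a distribution on $\K$ with mean at most $\beta$. It equals $\log(q+1)$ in the TP case and $(1+\beta)\log(1+\beta)-\beta\log\beta$ in the TD case. In both cases $d^{-1}\log N\to\sigma_{\max}$.

A function is \emph{$s$-sparse} if it is a combination of at most $s$ of the $\Phi_\bk$, $\bk\in\Lambda$. Let $e_s(f)$ be the $L^2$ distance from $f$ to the $s$-sparse functions.

A \emph{method with $m$ evaluations} uses a random seed to choose $m$ points of $\R^d$, with an arbitrary joint law. It returns an approximation $f^\sharp$ that depends measurably on the seed and on the values of $f$ at these points. The method is \emph{$(s,\kappa)$-accurate} if, for every square integrable Borel function $f:\R^d\to\R$,
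\begin{equation}\label{acc}
\Pr\{\|f-f^\sharp\|\le\kappa\,e_s(f)\}\ge 2/3 .
\end{equation}
Let $m_d(s,\kappa)$ be the least $m$ for which such a method exists. In an \emph{adaptive} method each point may also depend on the earlier values. Methods are non-adaptive unless we say otherwise.

\subsection{The exponent and the main theorem}

A \emph{state} is a real positive semidefinite symmetric matrix $R=(R_{kl})_{k,l\in\K}$ with trace one and finitely many nonzero entries. One may think of it as the covariance of the coefficients of a random univariate polynomial. We attach to it the probability density
\[
p_R(y)=\sum_{k,l}R_{kl}\phi_k(y)\phi_l(y)
\]
and the three numbers
\[
V(R)=-\tr R\log R,\qquad H(R)=-\sum_kR_{kk}\log R_{kk},\qquad Q(R)=\sum_kkR_{kk}.
\]
Per coordinate, $V$ measures the number of degrees of freedom, $H$ the number of basis functions in use, and $Q$ their degree.

A \emph{random state} always takes finitely many values. We call it \emph{feasible} if $\E H(R)\le\sigma$ and $\E Q(R)\le\beta$. With $\bar p=\E p_R$, define
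\begin{equation}\label{F}
J(R)=\E\big[V(R)+D(p_R\|\bar p)\big],\qquad F(\sigma)=\sup\{J(R):R\text{ feasible}\}.
\end{equation}

\begin{theorem}\label{main}
In the TP or the TD case, let $1\le s_d\le\#\Lambda_d$ satisfy $d^{-1}\log s_d\to\sigma$. Let $\inf_d\kappa_d>1$ and $\log\kappa_d=o(d)$. Then
\[
\lim_{d\to\infty}\frac1d\log m_d(s_d,\kappa_d)=F(\sigma).
\]
If $\sigma=0$, the limit is the same when adaptive methods are allowed.
\end{theorem}

\begin{remark}
Let $E_k$ be the state whose only nonzero entry is $R_{kk}=1$. These are the only states with $H=0$. Hence $F(0)$ is the supremum of the mutual information $I(K;Y)$, where $\E K\le\beta$ and $Y$ has law $\phi_K^2\mu$ given $K$. This is the Shannon capacity of the channel $k\mapsto\phi_k^2\mu$ under a mean constraint on the input. At the other end, Holevo's bound \cite{Wi} gives $J(R)\le V(\E R)\le\sigma_{\max}$. With Lemma \ref{basic} below we get $F(\sigma_{\max})=\sigma_{\max}$, in agreement with \cite{CM,CD}.
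\end{remark}

\subsection{Elementary properties}

We use three standard facts, see \cite{Wi}. First, $0\le V\le H$. Second, the trace norm $\|R-R'\|_1$ dominates the $\ell^1$ distance between the ordered eigenvalues, the $\ell^1$ distance between the diagonals, and the $L^1(\mu)$ distance between $p_R$ and $p_{R'}$. Third, if $P$ is an orthogonal projection with $\tr PR=1-t>0$, then
\begin{equation}\label{gentle}
\|R-PRP/(1-t)\|_1\le2\sqrt t .
\end{equation}
We also fix a reference density $p_0$ proportional to $\sum_{k\in\K}(k+1)^{-2}\phi_k^2$.

\begin{lemma}\label{basic}
{\rm(a)} If a state $R$ is supported on the indices $0,\dots,n$, then $p_R\le C(n+1)^2p_0$. Every state satisfies
\begin{equation}\label{mom}
\int p_R\,(p_R/p_0)^{1/4}d\mu\le C(1+Q(R))^{5/8}.
\end{equation}
{\rm(b)} For fixed $\K$, the supremum in \eqref{F} is a finite, concave and nondecreasing function of $(\sigma,\beta)$. Moreover $F(0)>0$ and
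\begin{equation}\label{nolinear}
F(\sigma)\ge\sigma+(1-\sigma/\sigma_{\max})F(0),\qquad 0\le\sigma\le\sigma_{\max}.
\end{equation}
\end{lemma}

\begin{proof}
(a) The first claim follows from $p_R\le\sum_{k\le n}\phi_k^2$. Let $u=\sum a_k\phi_k$, and let $u_j$ be its part with $2^j\le k+1<2^{j+1}$. With respect to $p_0\mu$, the function $u_j/\sqrt{p_0}$ has $L^2$ norm $\|u_j\|$ and $L^\infty$ norm at most $C2^j\|u_j\|$. Its $L^{5/2}$ norm is therefore at most $C2^{j/5}\|u_j\|$. Summing over $j$ with the Cauchy--Schwarz inequality gives
\[
\|u^2/p_0\|_{L^{5/4}(p_0\mu)}\le C\sum_k(k+1)^{1/2}a_k^2 .
\]
By the spectral decomposition of $R$, we get $\|p_R/p_0\|_{L^{5/4}(p_0\mu)}\le C(1+Q(R))^{1/2}$. This is \eqref{mom}.

(b) For every density $p$,
\begin{equation}\label{comp}
\E\big[V(R)+D(p_R\|p)\big]=J(R)+D(\bar p\|p).
\end{equation}
Thus $J$ is a minimum of linear functionals of the law of $R$, and so it is concave in that law. This gives concavity of the supremum. Finiteness follows from \eqref{comp} with $p=p_0$, from $V\le H$, and from \eqref{mom}. A random state equal to $E_1$ with small probability and to $E_0$ otherwise shows that $F(0)>0$. Deterministic diagonal states have $J=H$, so $F(\sigma_{\max})\ge\sigma_{\max}$. Concavity now gives \eqref{nolinear}.
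\end{proof}

\section{A lower bound for all designs}

We construct a nearly sparse random function with about $e^{d\E V}$ degrees of freedom. It lives on a random set that a given point hits with probability about $e^{-d\E D}$.

\begin{theorem}\label{lower}
Let $d^{-1}\log s_d\to\sigma$ and $\log\kappa_d=o(d)$, and let $R$ be a feasible random state. Consider $(s_d,\kappa_d)$-accurate methods with $m_d$ evaluations.
\begin{enumerate}
\item[\rm(i)] We have $\liminf d^{-1}\log m_d\ge J(R)$.
\item[\rm(ii)] If every point has the law $(p\mu)^{\otimes d}$ for a fixed density $p$, then
$\liminf d^{-1}\log m_d\ge\E[V(R)+D(p_R\|p)]$.
\item[\rm(iii)] If all values of $R$ have rank one, then {\rm(i)} also holds for adaptive methods.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $R$ by $E_0$ with a small probability $t$ leaves at least the fraction $1-t$ of each claimed bound. We may therefore assume that $\E Q<\beta$, and that $\E H<\sigma$ or $H\equiv0$. In (i) and (iii) put $p=\bar p$. Let $v=\E V(R)$, and fix $\iota<\E D(p_R\|p)$ and $\varepsilon>0$. Suppose that $m_d\le e^{d(\iota+v-2\varepsilon)}$ along a subsequence.

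\emph{The test function.} Let $R_1,\dots,R_d$ be independent copies of $R$. Put $\bR=\bigotimes_jR_j$ and $p_\bR(\by)=\prod_jp_{R_j}(y_j)$. Let $g$ be the polynomial with coefficient vector $\bR^{1/2}\xi$, where $\xi$ is standard Gaussian. Take $\bR$, $\xi$ and the seed of the method independent. Define
\[
G=\{p_\bR>e^{d\iota}p^{\otimes d}\},\qquad f=g1_G,\qquad S=\{\bk\in\Lambda:\bR_{\bk\bk}\ge1/s_d\}.
\]
Then $\#S\le s_d$. Given the $R_j$, let $Y_j$ have law $p_{R_j}\mu$ and let $K_j$ have the diagonal of $R_j$ as its law, all independently. Then
\[
\E\|g-f\|^2=\Pr\Big\{\sum_j\log\frac{p_{R_j}(Y_j)}{p(Y_j)}\le d\iota\Big\},\qquad
\E\sum_{\bk\notin S}\hat g_\bk^2=\Pr\{(K_1,\dots,K_d)\notin S\}.
\]
Both probabilities are exponentially small in $d$, by Chernoff's bound. For the first, each summand $X$ has $\E X>\iota$ and $\E e^{-X}\le1$. For the second, $K_j$ and $-\log(R_j)_{K_jK_j}$ take finitely many values and have means $\E Q$ and $\E H$. It follows that
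\begin{equation}\label{small}
\|f-g\|+\kappa_d\,e_{s_d}(f)\to0\quad\text{in probability}.
\end{equation}

\emph{Few points are informative.} Let $r$ be the number of design points in $G$. Each point lies in $G$ with probability at most $e^{-d\iota}$. In (i) this is Markov's inequality for fixed $\by$, since $\E p_\bR(\by)=\bar p^{\otimes d}(\by)$. In (ii) it follows from $\int_Gp^{\otimes d}d\mu^{\otimes d}\le e^{-d\iota}$. Hence $r\le e^{d(v-\varepsilon)}$ with probability tending to one.

By the law of large numbers, the sum of the eigenvalues of $\bR$ that exceed $e^{-d(v-\varepsilon/2)}$ tends to zero in probability. So does, therefore, the sum of the $r$ largest eigenvalues.

\emph{Two functions with the same data.} Condition on $\bR$ and the seed. The data depend on $\xi$ only through $\Pi\xi$, where $\Pi$ is an orthogonal projection of rank at most $r$. Define $g'$ and $f'$ as above from $\xi'=(2\Pi-I)\xi$. Then $f'$ has the same conditional law as $f$ and gives the same data. By \eqref{acc}, the common output is accurate for both with probability at least $1/3$. By \eqref{small}, we get $\|g-g'\|=o(1)$ with probability at least $1/3-o(1)$.

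On the other hand, $g-g'$ is conditionally a centered Gaussian vector. Its mean square norm is $4(1-\tr\bR\Pi)$, which tends to $4$ in probability. A centered Gaussian vector $w$ with $\E|w|^2=1$ satisfies $\E e^{-|w|^2/(2t)}\le\sqrt t$, and so $\Pr\{|w|^2\le t\}\le\sqrt{et}$. This is a contradiction, which proves (i) and (ii).

In (iii) we have $v=0$. Apply the argument to the points that the method chooses when all values are zero. With probability tending to one none of them lies in $G$. The runs on $f$ and on $f'=-f$ then coincide, and we reach the same contradiction.
\end{proof}

This proves the lower bounds in Theorem \ref{main}. The proof is unchanged if the set $S$ is revealed to the method after the points have been chosen.

\section{A design that attains the bound}

Fix $\varepsilon>0$. From now on constants may depend on $\rho,\K,\beta,\sigma$ and $\varepsilon$. They do not depend on $d$ or $f$, and $d$ is large. Put $\K_d=\K\cap[0,\beta d]$ and $n=\#\K_d=O(d)$.

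\subsection{The sampling density}

\begin{lemma}\label{dual}
There are numbers $c,\theta,\lambda\ge0$ and a density $p=(1-\eta)\bar p+\eta p_0$, all independent of $d$, with the following properties. The density $\bar p$ is the mean density of a feasible random state, $0<\eta<1/2$, and
\[
c+\theta\sigma+\lambda\beta\le F(\sigma)+\varepsilon .
\]
For large $d$, every state $R$ supported on $\K_d$ satisfies
\begin{equation}\label{cert}
V(R)+D(p_R\|p)\le c+\theta H(R)+\lambda\sum_k\min(k,d^{1/4})R_{kk}.
\end{equation}
\end{lemma}

\begin{proof}
We first obtain, for all states, the inequality
\begin{equation}\label{cert0}
V(R)+D(p_R\|p)\le c+\theta H(R)+\lambda Q(R).
\end{equation}
Each of the three steps increases $c$ and $\lambda$ by an arbitrarily small amount.

\emph{Step 1.} If $\sigma>0$, let $(\theta,\lambda)$ be a supergradient at $(\sigma,\beta)$ of the concave function in Lemma \ref{basic}(b). If $\sigma=0$, admit in this step only the states $E_k$, put $\theta=0$, and let $\lambda$ be a supergradient in $\beta$. Set $c_0=F(\sigma)-\theta\sigma-\lambda\beta$. Every admitted random state, feasible or not, then satisfies $J-\theta\E H-\lambda\E Q\le c_0$.

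Put $t=\eta^2$. Choose a feasible random state with $J\ge F(\sigma)-t^2$, and let $\bar p$ be its mean density. Replace it with probability $t$ by a fixed admitted state $R$. The new mean density is $p_t=(1-t)\bar p+tp_R$, and \eqref{comp} gives
\[
c_0\ge(1-t)(c_0-t^2)+t\big[V(R)+D(p_R\|p_t)-\theta H(R)-\lambda Q(R)\big].
\]
So the bracket is at most $c_0+t$. We have $p_t/p\le(1-\eta)^{-1}(1+\eta p_R/p_0)$. From $\log(1+x)\le4x^{1/4}$ and \eqref{mom} we get
\[
D(p_R\|p)-D(p_R\|p_t)\le C\eta^{1/4}(1+Q(R)),
\]
with $C$ independent of $\eta$. For small $\eta$ this proves \eqref{cert0} for admitted states. Taking $R=E_0$ shows that $c\ge0$.

\emph{Step 2.} Let $\sigma=0$ and $\varepsilon'>0$. We claim that \eqref{cert0} holds for all states with $c+\varepsilon'$, $\lambda+\varepsilon'$ and some $\theta$. Otherwise, since $V\le H$, there are states $R_i$ with
\begin{equation}\label{contra}
D(p_{R_i}\|p)>c+\varepsilon'+(\lambda+\varepsilon')Q(R_i)+iH(R_i).
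\end{equation}
By \eqref{mom} the left side is $O((1+Q(R_i))^{5/8})$. Hence $Q(R_i)$ is bounded and $H(R_i)\to0$. Along a subsequence, $(R_i)_{kk}\to1$ for a fixed $k$. By \eqref{gentle}, $p_{R_i}\to\phi_k^2$ in $L^1(\mu)$. By \eqref{mom}, $p_{R_i}/p$ is bounded in $L^{5/4}(p\mu)$. Vitali's theorem gives $D(p_{R_i}\|p)\to D(\phi_k^2\|p)\le c+\lambda k$. Since $\liminf Q(R_i)\ge k$, this contradicts \eqref{contra}.

\emph{Step 3.} We deduce \eqref{cert} with $c+\varepsilon'$ and $\lambda+\varepsilon'$. Let $R$ be supported on $\K_d$, and now let $t=\sum_{k>d^{1/4}}R_{kk}$. Since $p_R/p\le Cd^2$, the left side of \eqref{cert} is $O(\log d)$. This settles the case $t>d^{-1/8}$.

Otherwise let $R'$ be the normalized restriction of $R$ to the indices $k\le d^{1/4}$. Then $\|R-R'\|_1\le2d^{-1/16}$. For $x,x'\in[0,M]$ and $M\ge3$, integration of $1+\log x$ gives
\[
|x\log x-x'\log x'|\le(1+\log M)(|x-x'|+1/M).
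\]
Apply this with $M=d^3$ to the eigenvalues, to the diagonal entries, and to $p_R/p$. It shows that $V$, $H$ and $D(\cdot\|p)$ change by $o(1)$, uniformly, when $R$ is replaced by $R'$. Also $Q(R')\le(1-t)^{-1}\sum_k\min(k,d^{1/4})R_{kk}$. Now apply \eqref{cert0} to $R'$.
\end{proof}

Fix these data and an integer $B\ge1$ with $\theta\sigma_{\max}/B\le\varepsilon$. Put
\[
\delta=d^{-B-7},\qquad \Delta=d^{7/8}.
\]

\subsection{Modified bases}

Let $\mathcal P$ be the set of vectors $\pi$ on $\K_d$ whose entries are positive multiples of $1/(nd)$ with sum at most one. Then $\#\mathcal P\le(nd)^n$. For a probability vector $\pi^0$ on $\K_d$, the formula $nd\,\pi(k)=\lfloor n(d-1)\pi^0(k)\rfloor+1$ defines $\pi\in\mathcal P$ with
\begin{equation}\label{round}
\pi\ge(1-1/d)\pi^0 .
\end{equation}
For a block $A\subset\{1,\dots,d\}$ and $\boldsymbol\pi=(\pi_j)_{j\in A}\in\mathcal P^A$, define the nonnegative cost
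\[
z_{\boldsymbol\pi}(\bk)=\sum_{j\in A}\big(c+\lambda k_j-\theta\log\pi_j(k_j)\big),\qquad\bk\in\K_d^A .
\]

\begin{lemma}\label{filter}
For every $A$ and $\boldsymbol\pi$ there are real functions $\Psi_\bk\in L^2(\mu^{\otimes A})$, $\bk\in\K_d^A$, such that
\begin{align}
\Big\|\sum_\bk a_\bk(\Psi_\bk-\Phi_\bk)\Big\|&\le\frac{\delta}{51}\,|a|\quad\text{for all real vectors }a,\label{f1}\\
\sum_\bk e^{-z_{\boldsymbol\pi}(\bk)}\Psi_\bk(\by)^2&\le e^{2\Delta}p^{\otimes A}(\by)\quad\text{for almost all }\by.\label{f2}
\end{align}
\end{lemma}

\begin{proof}
\emph{One coordinate.} Fix $\pi\in\mathcal P$. Let $U:\mathbb C^n\to L^2(\mu)$ be the isometry $a\mapsto\sum a_k\phi_k$. Let $Z_0$ be the diagonal matrix with entries $c+\lambda\min(k,d^{1/4})-\theta\log\pi(k)$. For a state $R$ on $\K_d$ put
\[
X_R=\log(1/d+p_R/p),\qquad G_R=U^*X_RU-Z_0,
\]
where $X_R$ acts by multiplication. The function $X_R$ is bounded by $C\log d$, and it depends continuously on $R$ in the supremum norm.

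By Brouwer's theorem the map $R\mapsto e^{G_R}/\tr e^{G_R}$ has a fixed point. Thus $\log R=G_R-\tau I$ with $\tau=\log\tr e^{G_R}$. Multiplying by $R$ and taking the trace gives
\[
\tau=V(R)+\int p_RX_R\,d\mu-\tr RZ_0\le1/d .
\]
Here we used $\int p_RX_R\,d\mu\le D(p_R\|p)+1/d$, the inequality $-\sum R_{kk}\log\pi(k)\ge H(R)$, and \eqref{cert}. With $X=X_R$, $Y=-\log R$ and $Z=Z_0+\tau I$, the fixed point equation reads
\begin{equation}\label{EL}
U^*XU+Y-Z=0 .
\end{equation}
Since $|\tau|\le\|G_R\|+\log n$, the three operators $X,Y,Z$ have norm at most $L=Cd^{1/4}$.

Consider the entire function
\[
U(\zeta)=e^{i\zeta X}Ue^{i\zeta Y}e^{-i\zeta Z}.
\]
It is an isometry for real $\zeta$. By \eqref{EL} we have $U^*U'(0)=0$, so $\|U+\zeta U'(0)\|^2\le1+9L^2|\zeta|^2$. Consequently
\begin{equation}\label{quad}
\|U(\zeta)\|\le1+CL^2|\zeta|^2\qquad\text{for }|\zeta|\le1/L .
\end{equation}

\emph{The block.} Make this construction for each $\pi_j$, and let $W(\zeta)=\bigotimes_{j\in A}U_j(\zeta)$. By \eqref{quad}, $\|W(\zeta)\|\le C$ on the disc of radius $\zeta_0=1/(L\sqrt d)$. The Taylor coefficients of $W$ therefore satisfy $\|W_l\|\le C\zeta_0^{-l}$. For every fixed $M$ and all real $t$,
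\[
\Big\|W(t)-\sum_{l<M}W_lt^l\Big\|\le C_M(|t|/\zeta_0)^M .
\]
For $|t|\le\zeta_0/2$ this follows by summing the tail. For larger $|t|$ it follows from $\|W(t)\|=1$.

Let $w$ be a fixed function whose Fourier transform is smooth, supported in $[-1,1]$, and equal to one near zero. Then $\int w=1$, all higher moments of $w$ vanish, and $w$ is entire with $|w(t+iv)|\le Ce^{|v|}/(1+t^2)$. Define
\[
\Psi=\int_\R W(t)\,\Delta w(\Delta t)\,dt .
\]
Then $\|\Psi-W(0)\|\le C_M(\Delta\zeta_0)^{-M}=O(d^{-M/8})$. For $M=8(B+8)$ this is at most $\delta/51$. Let $\Psi_\bk$ be the real part of the $\bk$th column of $\Psi$. This proves \eqref{f1}.

To prove \eqref{f2}, evaluate the columns at a fixed $\by$ and move the integration to the line $\zeta=t+i/2$. This is allowed because the entries of $W$ are bounded on horizontal strips. In one coordinate, with $\phi=(\phi_k)_{k\in\K_d}$, the row of $U(t+i/2)e^{-Z/2}$ at $y$ is
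\[
e^{itX(y)}e^{-X(y)/2}\,\phi(y)^\top R^{1/2}e^{itY}e^{-itZ}.
\]
Its squared length is $e^{-X(y)}p_R(y)\le p(y)$. These lengths multiply over the block. Since $\int\Delta|w(\Delta t+i\Delta/2)|\,dt\le Ce^{\Delta/2}$, we obtain
\[
\sum_\bk\exp\Big(-\sum_{j\in A}(Z_j)_{k_jk_j}\Big)\Psi_\bk(\by)^2\le Ce^{\Delta}p^{\otimes A}(\by).
\]
Finally $\sum_j(Z_j)_{k_jk_j}\le z_{\boldsymbol\pi}(\bk)+1$, because each $\tau_j\le1/d$. This gives \eqref{f2}.
\end{proof}

\subsection{Estimation on random grids}

The next lemma merges estimates that are accurate in different seminorms.

\begin{lemma}\label{glue}
Let $|\cdot|_i$ be finitely many seminorms on a Euclidean space. Let $|a|\le M$ and $\gamma>0$, and let $x_i$ be random vectors with $\E\max_i|x_i-a|_i^2\le\gamma^2M^2$. Let $x$ be the minimizer of least norm of $\max_i|x-x_i|_i+\gamma|x|$. Then
\[
\E\max_i|x-a|_i^2\le9\gamma^2M^2,\qquad\E|x|^2\le4M^2 .
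\]
\end{lemma}

\begin{proof}
Put $r=\max_i|x_i-a|_i$. Comparison with $a$ shows that the minimum is at most $r+\gamma M$. Hence $\max_i|x-a|_i\le2r+\gamma M$ and $|x|\le M+r/\gamma$.
\end{proof}

Note that $x$ is computed without knowing $M$. For $h\in\N_0$, let $\mathcal T_A(h)$ be the family of the sets $\{\bk\in\K_d^A:z_{\boldsymbol\pi}(\bk)\le h\}$, $\boldsymbol\pi\in\mathcal P^A$. It has at most $2^{d^3}$ members.

\begin{lemma}\label{block}
From the values of $g\in L^2(\mu^{\otimes A})$ at no more than $e^{h+3\Delta}$ independent points with law $(p\mu)^{\otimes A}$, one can compute a vector $x$ indexed by $\K_d^A$ such that
\[
\E\max_{T\in\mathcal T_A(h)}|(x-\hat g)_T|^2\le\delta^2\|g\|^2,\qquad\E|x|^2\le4\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\delta_0=\delta/51$ and $\ell=d^3$. Take $2\ell+1$ batches of $M_0=\lceil\delta_0^{-2}e^{h+2\Delta}\rceil$ points. For each $T$, use the functions $\Psi_\bk$ of a corresponding $\boldsymbol\pi$, and form from each batch the vector
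\[
\Big(\frac1{M_0}\sum_i\frac{g(\by_i)\Psi_\bk(\by_i)}{p^{\otimes A}(\by_i)}\Big)_{\bk\in T}.
\]
As an estimate of $\hat g_T$, it has bias at most $\delta_0\|g\|$ by \eqref{f1}. Its total variance is at most $\delta_0^2\|g\|^2$ by \eqref{f2}.

We now use the median selection rule, see \cite{HS}. Among the $2\ell+1$ estimates, select one that is the center of a smallest ball containing $\ell+1$ of them. Its error is at most three times the median error. The median error exceeds $t\delta_0\|g\|$ with probability at most $4^\ell(2/t^2)^{\ell+1}$. For $t\ge4$, this happens for some $T$ with probability at most $(16/t^2)^2$. So the largest error of the selected estimates has mean square at most
\[
9\cdot32\,\delta_0^2\|g\|^2\le(\delta/3)^2\|g\|^2 .
\]
Apply Lemma \ref{glue} with $\gamma=\delta/3$ and $M=\|g\|$.
\end{proof}

Let $\mathbf A=(A_1,\dots,A_B)$ be an ordered partition of $\{1,\dots,d\}$, with empty blocks allowed, and let $\bh\in\N_0^B$. Write $\bk_t$ for the part of $\bk$ in $A_t$ and $\bk_{<t}$ for its part in the earlier blocks. We use the same notation for $\by$. A \emph{tree set of type $(\mathbf A,\bh)$} is a set
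\[
T=\{\bk\in\K_d^d:\ \bk_t\in T_t(\bk_{<t})\text{ for }t=1,\dots,B\},\qquad T_t(\bk_{<t})\in\mathcal T_{A_t}(h_t).
\]
The sets $T_t(\bk_{<t})$ may depend on the prefix in any way. There are thus very many tree sets, but one grid serves all of them.

\begin{lemma}\label{tree}
Let the design be the Cartesian product of independent point sets from Lemma \ref{block}, one for each $(A_t,h_t)$. It has at most $e^{|\bh|+3B\Delta}$ points. From the values of $f$ on it one can compute $x$ with
\[
\E\max_T|(x-\hat f)_T|^2\le4^B\delta^2\|f\|^2,
\]
where the maximum is over all tree sets of type $(\mathbf A,\bh)$.
\end{lemma}

\begin{proof}
Put $g_0=f_0=f$. Define $g_t(\bk_{\le t},\by_{>t})$ by applying the estimator of block $t$ to the function $\by_t\mapsto g_{t-1}(\bk_{<t},\by_t,\by_{>t})$. Let $\tilde g_t$ consist of the exact coefficients of the same function. Let $f_t$ consist of the exact coefficients of $f_{t-1}$ in block $t$. Then $f_B=\hat f$ on $\K_d^d$, and $x=g_B$ depends only on the values of $f$ on the grid.

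All norms below sum over the indices and integrate over the remaining variables. The function $g_{t-1}$ is independent of the points of block $t$. Lemma \ref{block} and Fubini's theorem give $\E\|g_t\|^2\le4^t\|f\|^2$. They also give $\E r_t^2\le4^{t-1}\delta^2\|f\|^2$, where
\[
r_t^2=\sum_{\bk_{<t}}\int\max_{T'\in\mathcal T_{A_t}(h_t)}\ \sum_{\bk_t\in T'}\big|(g_t-\tilde g_t)(\bk_{<t},\bk_t,\by_{>t})\big|^2\,d\mu(\by_{>t}).
\]
For a tree set $T$, let $P_t$ be the restriction to the prefixes that satisfy its first $t$ conditions. By Bessel's inequality in block $t$,
\[
\|P_t(g_t-f_t)\|\le r_t+\|P_t(\tilde g_t-f_t)\|\le r_t+\|P_{t-1}(g_{t-1}-f_{t-1})\|.
\]
So $|(x-\hat f)_T|\le\sum_tr_t$ for every $T$, and the claim follows from Minkowski's inequality.
\end{proof}

\subsection{Covering an arbitrary support}

Write $s=s_d$, and put
\[
s'=(d^2+1)s,\qquad \ell_0=\log s'+d\sigma_{\max}/B,\qquad h^*=d(c+\lambda\beta)+\theta(\ell_0+3)+B .
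\]
By Lemma \ref{dual} and the choice of $B$,
\begin{equation}\label{hstar}
h^*\le d\,(F(\sigma)+2\varepsilon+o(1)).
\end{equation}
Draw $d^3$ independent partitions. In each of them, every coordinate is assigned to one of the $B$ blocks uniformly and independently. A \emph{type} will now mean a pair formed by one of these partitions and a vector $\bh\in\N_0^B$ with $|\bh|\le h^*$. There are at most $d^{B+4}$ types.

\begin{lemma}\label{cover}
Fix $S\subset\Lambda$ with $\#S\le s'$. With probability at least $1-e^{-d}$, the set $S$ is covered by tree sets, at most one of each type.
\end{lemma}

\begin{proof}
Let $K$ be uniformly distributed on a nonempty subset $S'$ of $S$. In this proof $H$ denotes the Shannon entropy of a random variable. Generate one partition from independent uniform variables $u_j\in(0,1]$, by putting $j$ into block $t(j)=\lceil Bu_j\rceil$. Let
\[
H_j(u)=\E\,H\big(K_j\,\big|\,K_i:\ i\ne j,\ u_i\le u\big),
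\]
where the expectation is over the $u_i$. Each $H_j$ is nonnegative and nonincreasing. The chain rule, applied in the order of the $u_j$, gives $\sum_j\int_0^1H_j(u)\,du=H(K)\le\log s'$. Concavity of entropy gives $\sum_jH_j(0)\le d\sigma_{\max}$.

For the given partition, let $\pi_j^0(\cdot\,|\,\bk_{<t(j)})$ be the conditional law of $K_j$ given the earlier blocks. Define it arbitrarily for prefixes of probability zero. Put
\[
\ell(\bk)=-\sum_j\log\pi_j^0(k_j\,|\,\bk_{<t(j)})\ge0 .
\]
Averaging over $K$ and the partition, and comparing a Riemann sum with its integral, we find
\[
\E\,\ell(K)=\sum_j\frac1B\sum_{t=1}^BH_j\Big(\frac{t-1}B\Big)\le\sum_j\Big(\int_0^1H_j(u)\,du+\frac{H_j(0)}B\Big)\le\ell_0 .
\]
By Markov's inequality, $\ell(K)\le\ell_0+1$ with probability at least $1/(\ell_0+1)\ge1/(Cd)$.

Round each conditional law as in \eqref{round}. This increases $\ell$ by less than $2$. The rounded laws give a vector $\boldsymbol\pi(\bk_{<t})\in\mathcal P^{A_t}$ for each block and prefix, and hence one tree set for each $\bh$. If $\bk\in\Lambda$ and $\ell(\bk)\le\ell_0+1$, then the numbers $h_t=\lceil z_{\boldsymbol\pi(\bk_{<t})}(\bk_t)\rceil$ have sum at most $h^*$. So $\bk$ lies in one of the allowed tree sets.

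Thus one partition covers an expected fraction at least $1/(Cd)$ of $S'$. Apply this to the partitions in turn, with $S'$ the part of $S$ not yet covered. The expected number of elements left at the end is at most $N(1-1/(Cd))^{d^3}\le e^{-d}$.
\end{proof}

\begin{proposition}\label{est}
There is a method with at most $d^{B+4}e^{h^*+3B\Delta}$ points, each with law $(p\mu)^{\otimes d}$, that returns a vector $x\in\R^\Lambda$ with the following property. For every $f$ and every fixed $S\subset\Lambda$ with $\#S\le s'$,
\[
\E|(x-\hat f)_S|^2\le d^{-2}\|f\|^2,\qquad\E|x|^2\le4\|f\|^2 .
\]
\end{proposition}

\begin{proof}
Condition on the partitions and apply Lemma \ref{tree} to each type. Give each type the seminorm $a\mapsto\max_T|a_T|$, with the maximum over its tree sets. Merge the estimates by Lemma \ref{glue} with $\gamma^2=d^{B+4}4^B\delta^2$, and restrict the result to $\Lambda$. The bound for $\E|x|^2$ follows.

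If the partitions cover $S$ as in Lemma \ref{cover}, the conditional mean of $|(x-\hat f)_S|^2$ is at most $9d^{B+4}\gamma^2\|f\|^2=O(d^{-6})\|f\|^2$. Otherwise it is at most $9\|f\|^2$, and this case has probability at most $e^{-d}$.
\end{proof}

\subsection{The reconstruction and its convergence}

We will iterate Proposition \ref{est} on residuals. To avoid an error term proportional to $\|f\|$, we start from a crude approximation. It is obtained by a small-ball argument of the kind used for $\ell^0$ minimization in \cite{LM}.

\begin{lemma}\label{start}
With $d^2s$ evaluations one can find an $s$-sparse $g_0$ such that $\|f-g_0\|\le e^{d^2}e_s(f)$ with probability $1-o(1)$, uniformly in $f$.
\end{lemma}

\begin{proof}
Let $I$ be a compact interval on which $\rho$ has a positive lower bound. Draw $m=d^2s$ independent uniform points from $I^d$.

Let $u\ne0$ be a polynomial of total degree at most $\beta d$, and put $M=\max_{I^d}|u|$. Chebyshev's extrapolation bound on lines through the center of the cube gives $|u(\by)|\le(C+C|\by|_\infty)^{\beta d}M$. The exponential moment of $\mu$ then gives $\|u\|\le e^{Cd\log d}M$. The inequality of Brudnyi and Ganzburg \cite{BG} states that
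\[
M\le\big(4d\,|I^d|/|E|\big)^{\beta d}\sup_E|u|\qquad\text{for measurable }E\subset I^d .
\]
Hence $|u|\ge e^{-Cd\log d}\|u\|$ on at least half of the cube.

Consider the class of sets $\{|u|\ge1\}$ with $u$ $2s$-sparse. By Sauer's lemma, it cuts at most $\Pi=(N+1)^{2s}(2m+1)^{4s}\le e^{Csd}$ subsets out of $2m$ points. By the $\varepsilon$-net theorem \cite{BEHW}, the points miss some member of relative measure at least $1/2$ with probability at most $2\Pi\,2^{-m/4}=o(1)$. Outside this event,
\[
\|u\|\le e^{Cd\log d}\max_i|u(\by_i)|\qquad\text{for all $2s$-sparse }u .
\]

Let $f_s$ be a best $s$-term approximation, and let $g_0$ be an $s$-sparse least squares fit to the data. Then $\max_i|(g_0-f_s)(\by_i)|^2\le4\sum_i|(f-f_s)(\by_i)|^2$. The mean of the right side is at most $C^de_s(f)^2$. Markov's inequality finishes the proof.
\end{proof}

Given an $s$-sparse $g$, one round of the reconstruction is as follows.
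\begin{itemize}
\item \emph{Step 1.} Apply Proposition \ref{est} to $f-g$, obtaining $x$. Let $S$ consist of the support of $\hat g$ and the indices of the $d^2s$ largest entries of $x$ in modulus (all of $\Lambda$ if $N<d^2s$).
\item \emph{Step 2.} Apply Proposition \ref{est} to $f-g$ with a new design, obtaining $x'$. Put $a=(\hat g+x')_S$.
\item \emph{Step 3.} Let $g^+$ be the expansion formed from the $s$ largest entries of $a$ in modulus.
\end{itemize}
We start from $g_0$ and perform $d^2$ rounds with independent designs. No design depends on the data, so the method is non-adaptive.

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Condition on $g$, and let $S^*$ be the support of a best $s$-term approximation. The entries of $x$ outside $S$ have modulus at most $|x|/(d\sqrt s)$, and $\hat g$ vanishes there. Therefore
\[
r_1:=|\hat f_{S^*\setminus S}|\le|(x-\hat f+\hat g)_{S^*}|+|x|/d,\qquad(\E r_1^2)^{1/2}\le3\|f-g\|/d .
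\]
The set $S$ has at most $s'$ elements and is independent of the second design. So $r_2:=|a-\hat f_S|$ satisfies $(\E r_2^2)^{1/2}\le\|f-g\|/d$.

Let $\tilde f$ be obtained from $f$ by replacing $\hat f_S$ with $a$. Then $\|f-\tilde f\|=r_2$, and $g^+$ is a best approximation of $\tilde f$ by $s$ terms from $S$. Comparing it with the projection of $f$ onto the indices $S^*\cap S$, we get
\[
\|f-g^+\|\le e_s(f)+r_1+2r_2,\qquad\text{so}\qquad \E\|f-g^+\|\le e_s(f)+\frac5d\|f-g\| .
\]
Conditionally on the event in Lemma \ref{start}, the final output thus satisfies
\[
\E\|f-f^\sharp\|\le\Big(\frac1{1-5/d}+(5e/d)^{d^2}\Big)e_s(f)=(1+o(1))\,e_s(f).
\]
Since $f^\sharp$ is $s$-sparse, $\|f-f^\sharp\|-e_s(f)$ is nonnegative. Markov's inequality gives \eqref{acc} for every fixed $\kappa>1$, with probability tending to one.

The number of evaluations is at most $d^2s+2d^{B+6}e^{h^*+3B\Delta}$. By \eqref{hstar} and $F(\sigma)\ge\sigma$, this is at most $e^{d(F(\sigma)+2\varepsilon+o(1))}$. Since $\varepsilon$ was arbitrary, the proof is complete.
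\end{proof}

\section{The optimal mapping}

In this section we consider TP spaces. Suppose that one mapping $y(\xi)$ is applied to each coordinate of uniformly distributed points, as in \cite{TZ}, and that $y(\xi)$ has law $p\mu$. Then every design point has law $(p\mu)^{\otimes d}$. The points need not be independent.

\subsection{Existence and uniqueness}

\begin{theorem}\label{mapping}
In the TP case the supremum in \eqref{F} is attained. All maximizers have the same mean density $p^*$, a polynomial of degree at most $2q$. Let $s_d$ and $\kappa_d$ be as in Theorem \ref{main}.
\begin{enumerate}
\item[\rm(i)] Accurate methods whose points all have law $(p\mu)^{\otimes d}$, for a fixed $p$, satisfy
\[
\liminf_{d\to\infty}\frac1d\log m_d\ge F(\sigma)+D(p^*\|p).
\]
\item[\rm(ii)] For every $\varepsilon>0$ and all sufficiently small $\eta>0$, the method of Section 4 achieves the exponent $F(\sigma)+2\varepsilon$ with $p=(1-\eta)p^*+\eta p_0$. All its points, except the $d^2s_d$ starting points, have law $(p\mu)^{\otimes d}$.
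\end{enumerate}
\end{theorem}

\begin{proof}
The triples $(R,\,H(R),\,V(R)+\int p_R\log p_R\,d\mu)$ form a compact subset of a finite-dimensional space. Its convex hull is therefore compact. Since $J=\E[V+\int p_R\log p_R\,d\mu]-\int\bar p\log\bar p\,d\mu$ is a continuous function on this hull, the supremum is attained. If two maximizers had different mean densities, their mixture would have a larger value of $J$, by \eqref{comp}. Part (i) is Theorem \ref{lower}(ii) for a maximizer, combined with \eqref{comp}. For (ii), use a maximizer in Step 1 of Lemma \ref{dual}.
\end{proof}

In this sense the optimal mapping is the inverse distribution function of $p^*\rho$. Every other fixed distribution loses a factor exponential in $d$, whatever reconstruction is used.

\subsection{The Hermite (Laguerre) expansions}

\begin{proposition}\label{hermite}
For TP spaces with Gaussian or exponential parameters,
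\[
F(0)=\log\log q+O(1)\qquad\text{as }q\to\infty .
\]
For $\rho=\pi^{-1/2}e^{-y^2}$, any accurate methods as in Theorem \ref{lower} obey the following lower bounds for $\liminf_{d}d^{-1}\log m_d$:
\begin{enumerate}
\item[\rm(a)] $q-\frac12\log q-O(1)$, if the points have the input distribution;
\item[\rm(b)] $\frac12\log q-\log\log q-O(1)$, if they come from the mapping $y=L\operatorname{artanh}\xi$ of \cite{TZ}, for any $L=L(q)$;
\item[\rm(c)] $\frac13\log q-O(1)$, if they have the (untruncated) coherence-optimal density of \cite{HD}, proportional to $\max_{\bk\in\Lambda}\Phi_\bk^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof densities and divergences refer to Lebesgue measure. Let $\psi_k=\phi_k\sqrt\rho$ be the Hermite (Laguerre) functions, and let $Y_k$ have density $\psi_k^2$. Put $a_k=(k+1)^{1/2}$ in the Hermite case and $a_k=k+1$ in the Laguerre case. We use the classical bounds
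\[
\E|Y_k|\le Ca_k,\qquad\int|\psi_k|^3dy\le Ca_k^{-1/2}.
\]
The first follows from the three-term recurrence; for the second see \cite[Section 1.5]{Th}.

The differential entropy $h_k$ of $Y_k$ equals $\log a_k+O(1)$. Indeed, the first bound gives the upper estimate, and Jensen's inequality gives $-h_k\le2\log\int|\psi_k|^3dy$. By H\"older's inequality, $\Pr\{|Y_k|\le ta_k\}\le Ct^{1/3}$. Hence
\begin{equation}\label{logs}
\E\big|\log(|Y_k|/a_k)\big|\le C,\qquad\E|Y_k|\ge c_1a_k\quad\text{with }c_1>0 .
\end{equation}

Let $\omega(y)=Z^{-1}(1+|y|)^{-1}e^{-|y|/a_q}$ be normalized as a density, so that $Z\le C\log q$. For $k\le q$,
\[
D(\psi_k^2\|\omega)=-h_k+\log Z+\E\log(1+|Y_k|)+\E|Y_k|/a_q\le\log\log q+O(1).
\]
By \eqref{comp} this bounds $F(0)$ from above. For the lower bound take $K=4^i-1$, with $i$ uniform on $\{0,\dots,\lfloor\log_4q\rfloor\}$. By \eqref{logs}, $i$ differs from an integer-valued function of the output $Y$ by a variable of bounded mean modulus. Such a variable has bounded entropy. Thus $I(K;Y)\ge\log\log q-O(1)$.

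For (a)--(c) we apply Theorem \ref{lower}(ii) with $R=E_0$ or $R=E_q$. Since $\E Y_q^2=q+\frac12$, we have $D(\psi_q^2\|\rho)=q-\frac12\log q+O(1)$, which gives (a).

In (b) the sampling density satisfies $\omega_L(y)\le(2/L)e^{-2|y|/L}$. With $x=a_q/L$, it follows that
\[
D(\psi_0^2\|\omega_L)\ge\log L-C,\qquad D(\psi_q^2\|\omega_L)\ge2c_1x-\log x-C\ge c_1x-C'.
\]
Use the second bound if $c_1x\ge\log q$ and the first one otherwise.

In (c) the density of one coordinate is $\max_{k\le q}\psi_k^2/Z_q$, which is at most $1/Z_q$. The Airy asymptotics \cite[Theorem 8.22.9]{Sz} give $\psi_k^2\ge C^{-1}k^{-1/6}$ on $[\sqrt{2k-1},\sqrt{2k+1}]$ for large $k$. Summing over these intervals gives $Z_q\ge C^{-1}q^{1/3}$. The divergence of $\psi_0^2$ from this density is at least $\log Z_q-h_0$.
\end{proof}

For $s=e^{o(d)}$ and large $q$, the optimal value of $\lim m^{1/d}$ thus has order $\log q$. Least squares on the whole space needs $q+1$.

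\section{Conclusions}

We have determined the exponential rate of the number of non-adaptive evaluations needed for near-best $s$-term approximation in $L^2$. The result covers TP spaces of fixed degree and TD spaces of degree proportional to $d$, at every sparsity. The rate is a Shannon capacity when $s=e^{o(d)}$, and it increases concavely to the rate of the whole space. For TP spaces the same variational problem selects the optimal mapping.

The lower bound concerns arbitrary supports and arbitrary perturbations in $L^2$. It does not apply to exactly sparse functions, or to error bounds with a stronger norm on the right side. The following issues remain open.
\begin{itemize}
\item \emph{Adaptive points.} Theorem \ref{lower}(iii) settles adaptive sampling for $\sigma=0$. We do not know the adaptive rate for $0<\sigma<\sigma_{\max}$.
\item \emph{Independent points.} Our design is a union of random Cartesian grids. We have not determined the rate for independent mapped points.
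\item \emph{Computational cost.} We count evaluations only. The reconstruction is not meant as a practical algorithm, and its subexponential factors are large. It would be useful to know whether a weighted $\ell^1$ method can attain $F(\sigma)$.
\item \emph{Structured supports.} For downward closed supports, and for TD spaces of degree $o(d)$, the right scale is different and the sharp rates are not determined here.
\end{itemize}

\end{document}
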